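# Learning by Lottery from Repeat Buyers: A Third Buyer Is Worth One More Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies price learning when the same patient buyers keep returning and each menu holds at most $m$ lotteries. With infinite menus, Dance and Zoeter make learning exactly incentive compatible by leaving each buyer's data out of his own offers. With finite menus this fails, because one buyer's choices change how the others' valuations are censored. We determine the minimax regret over $T$ days, up to logarithmic factors, for every menu size and every fixed number of buyers. With two buyers it is $T^{3/4}$, $T^{2/3}$ and $T^{1/2}$ for $m=1$, $m=2$ and $m\ge3$. With three or more buyers it is $T^{2/3}$ for $m=1$ and $T^{1/2}$ for $m\ge2$, as if the buyers were myopic. The three-buyer mechanism lets every buyer influence the others' experiments, while ensuring that none of this influence returns to him.

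## 1 INTRODUCTION

A seller wants to learn the best price for an item, and her only customers are a few regulars. They understand her policy and do not discount the future, so they will refuse a good offer today if that lowers their prices later.

Dance and Zoeter [1] solve this problem with their *hopeful mechanism*. An infinite menu of lotteries reveals each valuation exactly, and each buyer's menu is computed from the other buyers' valuations. They then pose the learning problem with at most $m$ lotteries per menu, and treat it heuristically. We ask whether leaving a buyer out is still possible with finite menus, and what it costs.

Deleting his data is no longer enough. Suppose that two buyers share a constant valuation, on which the seller has a uniform prior. She offers buyer 1 the price $1/2$. She then offers buyer 2 the price $3/4$ if buyer 1 bought, and $1/4$ otherwise. Thereafter she charges buyer 1 the best price given buyer 2's answer alone. If the valuation is $0.8$, honesty leads to the price $3/4$, while one refusal leads to the price $1/2$. Buyer 1 has manipulated the question put to buyer 2.

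For myopic buyers the rates are known. Posted prices have minimax regret $\tilde\Theta(T^{2/3})$ [2]. Dai, Lin and Slivkins [3] recently showed that two lotteries achieve $\tilde O(\sqrt T)$, which is optimal for menus of any size; see [4] for adversarial valuations. A single patient buyer prevents learning [5]. Positive results for strategic buyers have used discounting [5, 6], small market shares [7], or fully observed bids from which to price the other bidders [1, 8, 9]. We use none of these assumptions.

**Contributions**

Under the exact incentive constraint of [1], we show that the minimax regret is as follows, up to logarithmic factors.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| One buyer | $T$ | $T$ | $T$ |
| Two buyers | $T^{3/4}$ | $T^{2/3}$ | $T^{1/2}$ |
| Three or more buyers | $T^{2/3}$ | $T^{1/2}$ | $T^{1/2}$ |

The first row is essentially known [5]. Our main contribution is the last row: the worst-case rates of [2, 3] survive when three fully patient buyers make up the whole market. The middle row shows that three cannot be replaced by two.

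Section 2 defines the model. Section 3 builds experiments whose conclusions have the same law wherever the seller chooses to explore. They use successive elimination [10] and, as in [3], interval queries with one near-optimal endpoint. The new ingredient is the exact invariance of the law. For two lotteries we obtain it by encoding probabilities as complex phases, which we decode by Kitaev's method [11]. Exact simulation has been used for other incentive problems in [12].

Section 4 gives the three-buyer mechanism. Its agreement test is related to consensus estimates and cross-checking in one-shot auctions [13, 14], where all bids are visible.

Section 5 treats fewer buyers and proves the lower bounds. Deterministic truthful bandit auctions also lose a power of $T$ [15, 16], but there randomization removes the loss [17]. Our lower bounds hold for randomized policies.

## 2 MENUS AND REPEAT BUYERS

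**Model Definition.** There are $B$ buyers and $T\ge2$ days. Each day, every buyer visits once, in a fixed order. Buyer $b$ has valuation $v_{b,t}\in[0,1]$ on day $t$.

A *menu* consists of the option $(0,0)$ and at most $m$ lotteries $(z,p)$, where $z\in[0,1]$ is the probability of receiving the item and $p\ge0$ is the payment. A *truthful* buyer maximizes his current surplus $zv-p$, breaking ties towards larger $z$. A *policy* chooses each menu, possibly at random, from the buyer's identity and all earlier menus and choices.

A policy is *incentive compatible (IC)* if, for every buyer and every array of valuations, being truthful maximizes his expected total surplus when the others are truthful. The expectation is over the seller's coins only. This is the constraint of [1], extended to randomized policies. Our lower bounds use only deviations in which a buyer imitates another valuation sequence. Our mechanisms resist all adaptive deviations.

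For a distribution $P$ on $[0,1]$ put
$$R(p):=p\,P(v\ge p),\qquad R^*:=\max_pR(p),\qquad g(p):=R^*-R(p).$$
The *regret* on $P$ is $BTR^*$ minus the expected revenue from truthful buyers with iid valuations from $P$. Let $\mathrm{Reg}(B,m)$ be the infimum over IC policies of the worst-case regret. Constants may depend on $B$, and $\tilde O$ hides powers of $\log T$.

**Menus as Superpositions.** The probability $z(v)$ chosen by a truthful buyer is a nondecreasing, right-continuous step function. So $z(v)=\mu[0,v]$ for a measure $\mu$ on $[0,1]$ of mass at most one with at most $m$ atoms, which we call the menu's *prices*. The surplus is $\int_0^vz$, so the payment is $\int_{[0,v]}q\,d\mu(q)$ and the expected revenue is $\int R\,d\mu\le R^*$. The choice reveals exactly which prices are at most $v$.

Conversely, prices $q_1<\dots<q_m$ with weights $w_1,\dots,w_m$ are implemented by the lotteries $(\sum_{i\le j}w_i,\sum_{i\le j}w_iq_i)$. This is the Schrödinger price experiment of [1]. We therefore identify menus with measures, and write $\mu_{b,t}$ for the menu offered to $b$ on day $t$.

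The following is a version of Lemma 4 of [1] for randomized policies.

**Lemma 1** *(a) Fix an IC policy, a buyer $b$ and the other buyers' valuations. Under truthful play, the restriction of $\mathbb E\mu_{b,t}$ to $[0,1)$ does not depend on $b$'s valuations.*

*(b) Suppose that for every $b$ and $t$, whenever the others are truthful with fixed valuations, the law of $b$'s menu on day $t$ does not depend on his strategy. Then the policy is IC.*

**Proof.** (a) Let $V(w)$ be $b$'s expected truthful surplus when his valuations are $w\in[0,1]^T$. His expected allocation on day $t$ is $x_t(w)=\mathbb E\mu_{b,t}[0,w_t]$, which depends only on $w_1,\dots,w_t$. IC gives $V(w')\ge V(w)+x(w)\cdot(w'-w)$. Hence increments of $V$ along coordinate $t$ are integrals of $x_t$. Raising the coordinates from zero in the order $T,\dots,1$ gives
$$V(w)=V(0)+\sum_t\int_0^{w_t}x_t(0,\dots,0,y)\,dy.$$
Varying $w_t$ alone shows that $x_t(w_1,\dots,w_{t-1},y)=x_t(0,\dots,0,y)$ for almost every $y$. By right-continuity this holds for every $y<1$.

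(b) Any strategy earns at most $\sum_t\mathbb E\max_{(z,p)}(zv_{b,t}-p)$, where the maximum is over the menu of day $t$. This bound does not depend on the strategy, and truthful play attains it. □

## 3 INVARIANT PRICE EXPERIMENTS (IPE)

To explore cheaply on a buyer, the seller must skip bad prices, and by Lemma 1 she must learn which prices are bad from the other buyers. We need experiments whose conclusions carry no trace of this advice.

**Good Sets.** For $q\le p$ we have $g(p)-g(q)=pP[q,p)-(p-q)P(v\ge q)$. Hence
$$g(q)\le g(p)+p-q,\qquad g(p)\le g(q)+P[q,p),\qquad pP[q,p)\le g(p)+p-q.\tag{1}$$

For $r\ge1$ let $\Gamma_r$ be the set of multiples of $2^{-r}$ in $[0,1)$. An *$r$-cell* is an interval $[p,p+2^{-r})$ with $p\in\Gamma_r$. For $r\le0$, let $\Gamma_r=\{0\}$ and let $[0,1)$ be the only $r$-cell.

An *$r$-set* is a nonempty union of $r$-cells. An $r$-set $S$ is *good* if

- it contains every $p\in[0,1)$ with $g(p)\le2^{-r}$, and
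- every $p\in\Gamma_r\cap S$ has $g(p)\le8\cdot2^{-r}$.

For $r\le0$ the set $[0,1)$ is good. In the rest of this section, $r\ge1$ and $\Delta:=2^{-r}$.

**Lemma 2** *(a) Every good $r$-set is contained in every good $(r-3)$-set.*

*(b) If $U$ is a good $(r-4)$-set, then $\sum_{p\in\Gamma_r\cap U}g(p)\le144$.*

*(c) Let $S$ be an $(r-1)$-set and let $\hat R$ be a function on $\Gamma_r\cap S$. Let $S'$ be the union of the $r$-cells of $S$ whose left endpoints satisfy $\hat R(p)\ge\max\hat R-3\Delta$. If $S$ is good and*
$$|\hat R(p)-R(p)|\le(\Delta+g(p))/4\quad\text{for all }p\in\Gamma_r\cap S,\tag{2}$$
*then $S'$ is a good $r$-set.*

**Proof.** (a) The left endpoint of each cell of the first set has $g\le2^{-(r-3)}$, so it lies in the second set. The second set is a union of coarser cells, so it contains the whole cell.

(b) If $p$ lies in an $(r-4)$-cell $C$ of $U$, then $g(p)\le128\Delta+P(C)$ by (1). Each such cell contains at most 16 points of $\Gamma_r$, so the sum is at most $128+16$.

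(c) By (2),
$$R^*-\tfrac54g(p)-\tfrac14\Delta\le\hat R(p)\le R^*-\tfrac34g(p)+\tfrac14\Delta.$$
Let $x\in[0,1)$ have $g(x)\le\Delta$. Then $x\in S$, so the left endpoint $p$ of its $r$-cell is in $S$, and $g(p)\le2\Delta$ by (1). Thus $\hat R(p)\ge R^*-\frac{11}4\Delta\ge\max\hat R-3\Delta$, and $x\in S'$.

Rounding an optimal price down to $\Gamma_r$ gives a point with $g\le\Delta$, which lies in $S$. So $\max\hat R\ge R^*-\frac32\Delta$. Every retained endpoint therefore has $\frac34g(p)\le\frac{19}4\Delta$, which implies $g(p)\le8\Delta$. □

**Definition.** Let $k\in\{1,2\}$ and $2^r\le2T$. A *$k$-price IPE for phase $r$* is a procedure that serves one buyer for a fixed number $n_r$ of days, where
$$2^{(4-k)r}\le n_r=\tilde O(2^{(4-k)r}).$$
Its inputs are two $(r-1)$-sets, a *state* $S$ and a *cover* $U\supseteq S$. It outputs an $r$-set $S'\subseteq S$ and has four properties.

- **P1.** Its menus have at most $k$ prices and are determined by $U$ and fresh coins.
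- **P2.** For a truthful buyer with any fixed valuations, the law of $S'$ is the same for every cover $U\supseteq S$.
- **P3.** For a truthful buyer with iid valuations, if $S$ is good, then $S'$ is good with probability at least $1-T^{-2}$.
- **P4.** For such a buyer, if $U$ is a good $(r-4)$-set, then the regret over the $n_r$ days is $O(n_r\Delta)$.

Both constructions below compute estimates $\hat R$ and output the set $S'$ of Lemma 2(c). For P3 it then suffices to establish (2).

### 3.1 One Price

**Lemma 3** *There is a deterministic one-price IPE.*

**Proof.** Reserve a fixed block of $4^r\lceil C\log T\rceil$ days for each $p\in\Gamma_r$, where $C$ is a large constant. During that block, post $p$ if $p\in U$, and post $\min U$ otherwise. For $p\in\Gamma_r\cap S$, let $\hat R(p)$ be the average revenue in its block.

Since $S\subseteq U$ and the blocks are fixed, $\hat R$ is a function of the valuations alone. This gives P1 and P2. Hoeffding's inequality gives (2), and hence P3. By Lemma 2(b), the average daily regret is at most $144\Delta+g(\min U)=O(\Delta)$, which is P4. □

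### 3.2 Two Prices

Two prices test whether a valuation lies in an interval. To keep the regret small, one of them must be a point $u$ of the cover. We could estimate $P[\ell,c)$ as the difference between the observed frequencies of $[\ell,u)$ and $[c,u)$. The mean of this estimate does not depend on $u$, but its variance does, which violates P2. We therefore compress each block of days into a single coin, whose law is determined by its mean, and add a third test that removes $u$ from that mean.

**Lemma 4** *There is a two-price IPE.*

**Proof.** Let $\mathcal J$ be the set of $j$-cells with $0\le j<r$. For $J\in\mathcal J$, write $\ell_J$ for its left endpoint, $c_J$ for its midpoint and $J^+$ for its right half. Put $\theta_J:=c_JP[\ell_J,c_J)\in[0,1]$. For $p\in\Gamma_r$, the intervals $[\ell_J,c_J)$ with $p\in J^+$ partition $[0,p)$. Hence
$$R(p)=p-\sum_{J:\,p\in J^+}\frac p{c_J}\,\theta_J.\tag{3}$$
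The sum has at most $r$ terms, each with $p/c_J\le2$.

*Menus.* Let $F=2^H$ be the least power of two with $F\ge64r/\Delta$, and let $Q=\lceil C\log T\rceil$. For each $J\in\mathcal J$ and each $h\in\{0,\dots,H\}$, reserve $2Q$ fixed blocks of
$$n_J:=1000F^2|J|$$
days each. The total length is $n_r=2000Q(H+1)rF^2=\tilde O(4^r)$, and $J$ receives a fraction $|J|/r$ of it.

Consider a block for $(J,h)$, and write $\ell=\ell_J$ and $c=c_J$. Let $u=\min(U\cap J^+)$, or $u=\min U$ if this intersection is empty. Each day, independently draw a uniform *type* in $\{1,2,3\}$ and choose a price $q$:

- for type 1, $q=\ell$;
- for type 2, $q=c$;
- for type 3, $q$ is uniform on the $N:=|J|/(2\Delta)$ points of $\Gamma_r\cap J^+$.

Offer the menu $(1-\Delta)\delta_u+\Delta\delta_q$. This satisfies P1.

*Regret.* The daily regret is at most $g(u)+\Delta$. Suppose that $U$ is a good $(r-4)$-set. If $u\in\Gamma_{r-4}$, then $g(u)\le128\Delta$. Otherwise $u=c_J$ and $|J|\le16\Delta$. These midpoints are distinct points of $\Gamma_r\cap U$, so by Lemma 2(b) they add at most $16\Delta\cdot144$ to the average daily regret. This proves P4.

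*One coin per block.* Discard the blocks with $S\cap J^+=\emptyset$. In any other block, let $s=\min(S\cap J^+)$, so that $c\le u\le s$ and $s\in\Gamma_r$. Put $f=2^h$ and $\omega=3fc/n_J$. For a day with valuation $v$, define the complex number
$$X=\begin{cases}
1-\omega^2+i\omega&\text{if the type is 1 and }v\in[\ell,u),\\
1-\omega^2-i\omega&\text{if the type is 2 and }v\in[c,u),\\
1-2N\omega^2&\text{if the type is 3, }q=s\text{ and }v\in[u,s),\\
1&\text{otherwise.}
\end{cases}$$
The seller can compute $X$ from the buyer's choice. Since $\omega\le\Delta/|J|\le1/2$, we have $|1-\omega^2\pm i\omega|^2=1-\omega^2+\omega^4\le1$ and $2N\omega^2\le1$. Thus $|X|\le1$.

Let $Z$ be the product of the numbers $X$ over the block. In $Q$ of the blocks for $(J,h)$, toss one $\pm1$ coin with mean $\operatorname{Re}Z$. In the other $Q$, toss one with mean $\operatorname{Im}Z$. The output will depend only on $S$ and these coins.

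*Invariance.* For any fixed $v$,
$$\begin{aligned}
\mathbb E[X\mid v]&=1+\tfrac13\left[(i\omega-\omega^2)1_{[\ell,u)}(v)-(i\omega+\omega^2)1_{[c,u)}(v)-2\omega^21_{[u,s)}(v)\right]\\
&=1+\tfrac13\left[(i\omega-\omega^2)1_{[\ell,c)}(v)-2\omega^21_{[c,s)}(v)\right].
\end{aligned}\tag{4}$$
The last expression does not involve $u$. Given the valuations, the days are independent, so $\mathbb EZ$ is a product of such expressions. The coins of different blocks are therefore independent, with means that do not depend on $U$. This proves P2.

*Decoding.* Let $\hat Z_{J,h}$ be the average of the first $Q$ coins plus $i$ times the average of the other $Q$. Set $\hat\theta_{J,-1}=0$. For $h=0,\dots,H$, let $\hat\theta_{J,h}$ be a solution of
$$2^h\hat\theta_{J,h}\equiv\arg\hat Z_{J,h}\pmod{2\pi}$$
nearest to $\hat\theta_{J,h-1}$, where $\arg0:=0$. Then
$$|\hat\theta_{J,h}-\hat\theta_{J,h-1}|\le\pi2^{-h}.\tag{5}$$
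Define $\hat R$ on $\Gamma_r\cap S$ by substituting $\hat\theta_{J,H}$ into (3).

*Accuracy.* Now let the valuations be iid. For large $C$, Hoeffding's inequality and a union bound show that, with probability at least $1-T^{-2}$, every $\hat Z_{J,h}$ is within $1/4$ of the corresponding $\mathbb EZ$. Assume this event.

Fix $p\in\Gamma_r\cap S$ and $J$ with $p\in J^+$. Put $\gamma=1+g(p)/\Delta$, so that $1\le\gamma\le F$. Since $c\le s\le p$, (1) gives
$$\theta_J\le cP[\ell,s)\le pP[\ell,p)\le g(p)+|J|\le\gamma|J|.\tag{6}$$
By (4), $\mathbb EZ=(1+y/n_J)^{n_J}$, where
$$y=if\theta_J-D,\qquad D=fc\,\omega\,\big(P[\ell,c)+2P[c,s)\big).$$

Let $h^*$ be the largest $h$ with $2^h\le F/\gamma$. For $h\le h^*$ we have $f^2\gamma\le F^2$. Using (6) and $\theta_J^2\le\theta_J$,
$$0\le D\le\frac{6f^2\gamma|J|}{n_J}\le0.006,\qquad \frac{|y|^2}{n_J}\le\frac{f^2\gamma|J|+D^2}{n_J}\le0.002.$$
As $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, it follows that $\mathbb EZ=\exp(if\theta_J+\zeta)$ with $|\zeta|\le0.008$. Hence $|\hat Z_{J,h}-e^{if\theta_J}|\le1/2$, and $\arg\hat Z_{J,h}$ is within $\pi/6$ of $f\theta_J$ modulo $2\pi$.

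We claim that $|\hat\theta_{J,h}-\theta_J|\le\frac\pi62^{-h}$ for $-1\le h\le h^*$. This holds for $h=-1$ because $\theta_J\le1$. At step $h$, some solution lies within $\frac\pi62^{-h}$ of $\theta_J$, and so, by induction, within $\frac\pi22^{-h}$ of $\hat\theta_{J,h-1}$. Solutions are $2\pi2^{-h}$ apart, so this one is selected, proving the claim.

Applying (5) to the remaining steps, and using $2^{h^*}>F/(2\gamma)$, gives
$$|\hat\theta_{J,H}-\theta_J|\le\tfrac{7\pi}6\,2^{-h^*}\le8\gamma/F.$$
By (3), $|\hat R(p)-R(p)|\le16r\gamma/F\le\gamma\Delta/4$. This is (2), so P3 holds. □

## 4 OPTIMAL IC LEARNING WITH THREE BUYERS

The seller runs a separate sequence of IPEs on each of three buyers. Each buyer's cover is built from slightly older states of the other two. If those two ever disagree, his cover stops shrinking. In this way a buyer can keep the others' covers large, but he cannot remove a price that their experiments need.

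**Cross-Checking Mechanism (CCM).** Fix $k\in\{1,2\}$. For $b\in\{1,2,3\}$, let $b'$ and $b''$ denote the other two of these buyers, in either order. Set $S_b^r=[0,1)$ for $r\le0$, and declare all three pairs *live at 0*. Phase $r=1,2,\dots$ lasts $n_r$ days, unless the horizon ends first, and has the following steps.

1. For each $b$, let $\rho\le r-1$ be the last index at which $\{b',b''\}$ is live. Set
$$U_b^r:=S_{b'}^{\rho-3}\cup S_{b''}^{\rho-3}.$$
2. Offer each $b$ the menus of the $k$-price IPE with cover $U_b^r$, using independent coins. Offer any further buyers the price $\min U_1^r$, and ignore their choices.
3. If $b$ belongs to a pair that is live at $r-1$, let $S_b^r$ be the output of his IPE with state $S_b^{r-1}$.
4. Declare $\{b,b'\}$ live at $r$ if it is live at $r-1$ and
$$S_b^r\subseteq S_{b'}^{r-3},\qquad S_{b'}^r\subseteq S_b^{r-3}.$$

By P1, Step 2 needs no state. The next lemma shows that Step 3 is always legitimate.

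**Lemma 5** *Whatever the buyers do, if $b$ belongs to a pair that is live at $r-1$, then $S_b^{r-1}\subseteq U_b^r$.*

**Proof.** Let the pair be $\{b,b'\}$, and let $\rho\le r-1$ be as in Step 1. Each buyer's states are nested, so
$$S_b^{r-1}\subseteq S_{b'}^{r-4}\subseteq S_{b'}^{\rho-3}\subseteq U_b^r.\qquad\square$$

**Theorem 1** *Let $B\ge3$. CCM is IC. With $k=1$ it posts deterministic prices and has regret $\tilde O(T^{2/3})$. With $k=2$ it uses at most two lotteries per menu and has regret $\tilde O(\sqrt T)$.*

**Proof.** *Incentives.* Buyers beyond the first three affect no menu. So fix $b\in\{1,2,3\}$ with an arbitrary strategy, and let $b'$ and $b''$ be truthful with fixed valuations. Let $Y_r$ be the list of their states $(S_{b'}^j,S_{b''}^j)$ for $j\le r$, stopped after the first index at which their pair is not live. We show by induction that the law of $Y_r$ does not depend on $b$'s strategy.

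The list $Y_{r-1}$ determines whether the pair is live at $r-1$. If it is not, then $Y_r=Y_{r-1}$. If it is, condition on everything before phase $r$. The covers of $b'$ and $b''$ may depend on $b$'s choices, but by Lemma 5 they contain the respective states. By P2 and the independence of the coins, the conditional law of $(S_{b'}^r,S_{b''}^r)$ is determined by the previous two states and the fixed valuations. This completes the induction.

The cover $U_b^r$ is a function of $Y_{r-1}$. By P1, the law of each menu offered to $b$ does not depend on his strategy. Lemma 1(b) now gives IC.

*Regret.* Let all buyers be truthful with iid valuations. Suppose that all states before phase $r$ are good. By Lemma 2(a), all pairs are live at $r-1$. Each cover is then a union of two good $(r-4)$-sets, and so is itself a good $(r-4)$-set.

By P4, phase $r$ has regret $O(n_r2^{-r})$. This bound includes the further buyers, since $g(\min U_1^r)=O(2^{-r})$. It also covers a truncated phase, since each visit has nonnegative regret. By P3, the three new states are good except with probability $3T^{-2}$.

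The last phase $\bar r$ satisfies $2^{(4-k)(\bar r-1)}\le T$. Failures therefore contribute $O(1)$, and the total regret is at most
$$O\Big(1+\sum_{r\le\bar r}n_r2^{-r}\Big)=\tilde O\big(T^{(3-k)/(4-k)}\big).\qquad\square\tag{7}$$

For $k=1$ no coins are tossed. When the others are truthful, a buyer then faces exactly the same prices whatever he does.

## 5 FEWER BUYERS AND LOWER BOUNDS

With two buyers, the seller can use the full cover $[0,1)$ and spend an extra lottery on earning revenue.

**Theorem 2** *$\mathrm{Reg}(2,1)=\tilde O(T^{3/4})$, $\mathrm{Reg}(2,2)=\tilde O(T^{2/3})$ and $\mathrm{Reg}(2,3)=\tilde O(\sqrt T)$.*

**Proof.** Let $b'$ be the buyer other than $b$. For $m=k+1$, run successive $k$-price IPEs on each buyer, starting from state $[0,1)$ and always using the cover $[0,1)$. When the IPE of phase $r$ prescribes the menu $\nu$ for $b$, offer
$$(1-1/T)\,\delta_p+\nu/T,\qquad p=\min S_{b'}^{r-1}.$$
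A truthful choice still reveals everything that $\nu$ would reveal. Thus a truthful buyer's states depend only on his own valuations and the seller's coins, and Lemma 1(b) gives IC. While the states are good, the daily regret is $O(2^{-r}+1/T)$. So P3 and the sum (7) give the bounds.

For $m=1$, run one-price IPEs with the full cover up to phase $r=\lfloor\frac14\log_2T\rfloor$. This takes $\tilde O(T^{3/4})$ days. Then charge each buyer $b$ the price $\min S_{b'}^r$. This policy is IC for the same reason, and the remaining days have regret $O(T2^{-r})=O(T^{3/4})$. □

These rates cannot be improved. If buyer 1 always has a high valuation, then buyer 2 must be offered high prices, even when his own valuations are low. The seller then sees little of buyer 2. By Lemma 1, she can use no more than this in pricing buyer 1, whatever buyer 1's valuations are.

**Theorem 3** *For all $B$ and $m$,*
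$$\mathrm{Reg}(1,m)\ge T/6,\qquad\mathrm{Reg}(2,1)=\Omega(T^{3/4}),\qquad\mathrm{Reg}(2,2)=\Omega(T^{2/3}),$$
$$\mathrm{Reg}(B,1)=\Omega(T^{2/3}),\qquad\mathrm{Reg}(B,m)=\Omega(\sqrt T).$$

**Proof.** The last bound holds even for myopic buyers and unrestricted menus [3, Theorem 4.1(a)]. For the others, fix an IC policy with worst-case regret $L$, and let $G=(1/2,1)$. When all valuations equal $3/4$, a menu $\mu$ loses at least $(1-\mu(G))/4$. In that case, for each $b$,
$$\sum_t\mathbb E[1-\mu_{b,t}(G)]\le4L.\tag{8}$$
By Lemma 1(a), (8) remains true when $b$'s own valuations are changed arbitrarily.

*One buyer.* When all valuations equal $1/2$, a menu loses at least $\mu(G)/2$, so $\sum_t\mathbb E\mu_{1,t}(G)\le2L$. Adding (8) gives $T\le6L$.

*Hard distributions.* We perturb an equal-revenue distribution, as in [2]. Let $P_0$ be supported on $[1/4,1/2]$, with $P_0(v\ge p)=1/(4p)$ there. It has density at least 1 on $[1/4,1/2)$ and an atom of mass $1/2$ at $1/2$.

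For an integer $K\ge4$, put $\epsilon=1/(12K)$ and split $[1/3,1/2)$ into intervals $I_1,\dots,I_K$ of length $2\epsilon$. Obtain $P_j$ by lowering the density by $1/2$ on the left half of $I_j$ and raising it by $1/2$ on the right half. Under $P_j$, the midpoint of $I_j$ earns at least $1/4+\epsilon/6$, and prices outside $I_j$ earn at most $1/4$. So a menu $\mu$ loses at least
$$\epsilon\,(1-\mu(I_j))/6.\tag{9}$$

Call a price *low* if it is at most $1/2$. Let $d_j(\mu)$ be the Kullback–Leibler divergence of the law of a choice from $\mu$ under $P_0$, relative to its law under $P_j$. It vanishes unless $\mu$ has a price in $I_j$. We bound it by the $\chi^2$ divergence.

If $\mu$ has exactly one low price and this lies in $I_j$, the two possible choices have $P_j$-probabilities at least $1/4$ and $1/2$. Hence $d_j\le(\epsilon/2)^2(4+2)$. In all cases $d_j\le\chi^2(P_0\|P_j)\le\epsilon$. Therefore
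$$\sum_jd_j(\mu)\le\begin{cases}0&\text{with no low price},\\2\epsilon^2&\text{with one low price},\\2\epsilon&\text{with two low prices}.\end{cases}\tag{10}$$

*Two buyers.* Let $m\le2$. Let $\mathbb H_j$ be the law of the history, including the seller's coins, when buyer 1 always has valuation $3/4$ and buyer 2 has iid valuations from $P_j$. A menu with $m$ low prices has $\mu(G)=0$. By (8), buyer 2 sees at most $4L$ such menus in expectation under $\mathbb H_0$. The chain rule and (10) give
$$\bar d:=\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb H_0\|\mathbb H_j)\le
\begin{cases}96\epsilon^3L&\text{if }m=1,\\24\epsilon^3T+96\epsilon^2L&\text{if }m=2.\end{cases}$$
We can thus ensure $\bar d\le1/8$ with $K=O(1+L^{1/3})$ if $m=1$, and with $K=O(T^{1/3}+L^{1/2})$ if $m=2$.

Let $A_j=T^{-1}\sum_t\mu_{1,t}(I_j)$. These variables are nonnegative and sum to at most one. By the inequalities of Pinsker and Jensen,
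$$\frac1K\sum_j\mathbb E_{\mathbb H_j}A_j\le\frac1K+\sqrt{\bar d/2}\le\frac12.$$
Choose $j$ with $\mathbb E_{\mathbb H_j}A_j\le1/2$. By Lemma 1(a), applied now to buyer 1, this expectation is unchanged when his valuations are also iid from $P_j$. Then (9) gives
$$L\ge\epsilon T/12=T/(144K).$$
Substituting the two choices of $K$ yields $L=\Omega(T^{3/4})$ for $m=1$ and $L=\Omega(T^{2/3})$ for $m=2$.

*One lottery and any number of buyers.* Let $\mathbb H_j$ instead be the law of the history when all valuations are iid from $P_j$. By (10), $\bar d\le24\epsilon^3BT$, so $K=O(T^{1/3})$ suffices. The same averaging gives $L\ge T/(144K)=\Omega(T^{2/3})$. □

Since $\mathrm{Reg}(B,m)$ is nonincreasing in $m$ and at most $BT$, Theorems 1–3 establish every entry of the table.

## 6 CONCLUSIONS

We determined the cost of exact incentive compatibility when a seller learns from repeat buyers through finite menus. With three buyers the cost is at most a polylogarithmic factor in regret. With two buyers it is exactly one lottery: the regret exponent for two buyers and $m+1$ lotteries equals that for three buyers and $m$.

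Our results concern one item, equally frequent visits and exactly rational buyers. The lower bounds for one and two buyers use IC for every valuation array, and we make no claim for weaker Bayesian notions. Natural next steps are unequal market shares and the surplus-dependent deviations of [1]. We also leave open whether three buyers and two lotteries allow $\tilde O(\sqrt T)$ regret with a deterministic IC policy.

## References

[1] C. R. Dance and O. Zoeter. Optimal and robust price experimentation: Learning by lottery. In *AISTATS*, 2011.

[2] R. Kleinberg and F. T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[3] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[4] S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

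[5] K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. In *NIPS*, 2013.

[6] S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

[7] J. Liu, Z. Huang, and X. Wang. Learning optimal reserve price against non-myopic bidders. In *NeurIPS*, 2018.

[8] A. Goldberg, J. Hartline, and A. Wright. Competitive auctions and digital goods. In *SODA*, 2001.

[9] Y. Kanoria and H. Nazerzadeh. Incentive-compatible learning of reserve prices for repeated auctions. *Operations Research*, 69(2), 2021.

[10] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[11] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

[12] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

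[13] A. Goldberg and J. Hartline. Competitiveness via consensus. In *SODA*, 2003.

[14] B. Ha and J. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. In *SODA*, 2012.

[15] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. In *EC*, 2009.

[16] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. In *EC*, 2009.

[17] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. In *EC*, 2010.
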